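# Switchbacks Are Within π²/8 of Optimal in Partially Observable A/B Tests, and Beating 9/8 Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Designs for A/B testing over time range from simple switchbacks to history-dependent rules learned by reinforcement learning. This paper asks how much the complicated designs can gain, and how much of that gain can be computed.

We first consider general partially observable systems with a small treatment effect. Every observation-agnostic design can be replaced by a switchback with real-valued durations that retains at least $8/\pi^2\approx81\%$ of its Fisher information, simultaneously in all such systems. The constant is sharp. In the controlled ARMA model, one duration brings the mean squared error within a factor $\pi^2/8$ of the minimax value over all adaptive designs and estimators. We then prove that guaranteeing any factor below $9/8$ is NP-hard, even for well-conditioned moving average noise. Unless P = NP, no efficient algorithm improves the switchback guarantee by more than a factor $\pi^2/9<1.1$.

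## 1 Introduction

***Background.*** A platform that cannot split its market compares two policies by alternating between them over time. Much of the market's state goes unrecorded, so the data are not Markov. Sun, Kong, Zhu and Shi (2024) modeled such experiments by a controlled ARMA process. They derived the mean squared error (MSE) of a Yule–Walker estimator of the average treatment effect (ATE) when the effect is small. They minimized this MSE by value iteration over $2^q$ treatment histories, where $q$ is the moving average order. Wu et al. (2026) search a larger class of designs with transformers. Practitioners mostly use switchbacks.

***Challenges.*** Three difficulties obstruct a comparison of these approaches.

1. **Dependence on the model.** Optimality for one estimator in one linear model says little about other estimators or nonlinear hidden dynamics.
2. **Binary treatments.** Frequency-domain design theory recommends sinusoids, which an A/B test cannot run.
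3. **Stationarity.** Sun et al. call the design problem NP-hard because its search space is large, but give no reduction. Hardness results for general quadratic programs do not transfer, because here the objective is invariant under time shifts.

***Contributions.***

1. We show that switchbacks lose at most a factor $\pi^2/8$ against any observation-agnostic design, in every partially observable Markov decision process (POMDP) satisfying a forgetting condition (Theorem 1). In the controlled ARMA model, the comparison extends to all adaptive designs and estimators (Corollary 1).
2. We show that this constant is exact and that fractional durations matter: designs with i.i.d. integer run lengths have no finite guarantee (Theorem 2).
3. We prove that no polynomial-time algorithm guarantees a factor below $9/8$ unless P = NP (Theorem 3). This is the main technical result.

***Outline.*** Section 2 reviews earlier work. Section 3 expresses the design problem in terms of spectra. Section 4 states the main theorems, and Section 5 discusses their limits. All proofs are in the appendices.

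## 2 Related Literature

***Experimental Designs.*** Kiefer and Wynn (1984) studied treatment sequences under autoregressive errors. Switchbacks under carryover are analyzed by Bojinov et al. (2023), Hu and Wager (2022) and Wen et al. (2024). Guo and Liang (2026) optimize over Markov designs and integer block lengths. Hu (2026) uses a spectral criterion to optimize i.i.d. run durations against adversarial outcomes. These switchback results concern particular families of designs. Our benchmark is the unrestricted optimum.

***Input Design.*** In linear systems, information is affine in the input spectrum (Goodwin and Payne, 1977). It is also classical that a square wave carries $8/\pi^2$ of its power at its fundamental frequency; see Godfrey (1993) on binary test signals. The upper bound in Theorem 1 combines the second fact with an extension of the first to POMDPs. The closest general guarantee is due to Manchester (2010), who retains a fraction $2/\pi$ of the information in linear systems using the rounding of Nesterov (1998).

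***Hardness of Approximation.*** For arbitrary positive semidefinite forms over signs, improving on the factor $\pi/2$ is NP-hard (Briët et al., 2017). Stationary instances admit the better factor $\pi^2/8$, so they need a different reduction. Codenotti et al. (1998) proved hardness results for circulant graphs, and Greenfeld and Tao (2024) encoded complex constraints in translation-invariant tiling equations. Our reduction shares the tiling viewpoint. It also uses the PCP theorem (Dinur, 2007), completely mixable distributions (Wang and Wang, 2011), and a limited-independence estimate of the kind in Gopalan et al. (2018).

## 3 Partially Observable Experiments and Their Spectra

### 3.1 Data, ATE, and Designs

At times $t=1,\dots,T$ the experimenter assigns $U_t\in\{-1,1\}$ and observes $Y_t$. The ATE is the difference in long-run mean outcome between $U\equiv1$ and $U\equiv-1$. A design is *observation-agnostic* if the assignments are drawn without using the observations. An *adaptive* design may use the entire past.

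Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi ix)$. The spectrum of $u\in\{-1,1\}^T$ is the probability measure

$$\nu_u(d\omega)=T^{-1}\Big|\sum_tu_te(t\omega)\Big|^2d\omega$$

on $\mathbb T$. Its Fourier coefficients are the autocorrelations $T^{-1}\sum_tu_tu_{t+h}$. For an observation-agnostic design $\mathcal D$, let $\nu_{\mathcal D}=\mathbb E\nu_U$.

Let $\mathrm{sq}(x)=(-1)^{\lfloor2x\rfloor}$. For $|\omega|\le1/2$, the sequence $\mathrm{sq}(\omega t+\varphi)$ is a switchback with duration $\ell=1/(2|\omega|)$. Its runs have length $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$. For example, $\ell=1$ alternates at every step, and $\ell=3/2$ repeats $(+,+,-)$ or its negative.

For a probability measure $\nu$ on $\mathbb T$, the **switchback design** $\mathrm{SB}(\nu)$ cuts the horizon into blocks of length $\lceil\sqrt T\rceil$. Independently in each block, it draws $\omega\sim\nu$ and a uniform phase $\varphi$, and sets $U_t=\mathrm{sq}(\omega t+\varphi)$.

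### 3.2 General POMDPs under Small Signals

Let $S_t$ be a hidden state. Given the past and $U_t$, the pair $(S_t,Y_t)$ has density $p_\vartheta(\cdot\mid S_{t-1})$ with

$$\vartheta=\gamma+U_tM\beta .$$

Here $\gamma$ is the baseline parameter, $\beta$ is a vector of treatment effects, and the known matrix $M$ specifies which parameters the treatment can change. For small $\beta$, a smooth ATE equals $c^\top\beta$ to first order.

We work at $\beta=0$, where the process is assumed stationary, and treat its initial law as fixed. We assume differentiability in quadratic mean. The score $\dot\ell_t=\nabla_\vartheta\log p_\vartheta(S_t,Y_t\mid S_{t-1})|_{\vartheta=\gamma}$ is then a square-integrable martingale difference.

**Assumption 1 (Forgetting).** *The numbers $\delta_k=\|\mathbb E[\dot\ell_0\mid Y_{\mathbb Z}]-\mathbb E[\dot\ell_0\mid Y_{-k},\dots,Y_k]\|_2$ are summable.*

For a fully observed system, $\delta_k=0$ when $k\ge1$. The $\delta_k$ decay geometrically in finite hidden Markov models with positive transition probabilities and bounded scores (Cappé et al., 2005, Chapter 4).

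Let $I_T(\mathcal D)$ be the Fisher information for $\beta$ when $\gamma$ is known. Let $I_T^{\rm eff}(\mathcal D)\preceq I_T(\mathcal D)$ be the efficient information when $\gamma$ is unknown. Information $I$ corresponds to the variance bound $c^\top I^{-1}c$ for the ATE.

**Lemma 1.** *Under Assumption 1, there is an even, positive semidefinite matrix function $G$ with summable Fourier coefficients such that, uniformly over observation-agnostic designs,*
$$T^{-1}I_T(\mathcal D)=\int G\,d\nu_{\mathcal D}+o(1).$$

### 3.3 The Controlled ARMA Model

The model of Sun et al. is

$$Y_t=\mu+\sum_{j=1}^pa_jY_{t-j}+bU_t+\sum_{j=0}^q\theta_j\epsilon_{t-j},\qquad \mathrm{ATE}=\frac{2b}{1-a},\quad a=\sum_ja_j,$$

with a stable autoregressive part. We take the $\epsilon_t$ i.i.d. $N(0,\sigma^2)$ and fix the presample values of $Y$. The noise spectrum $f(\omega)=\sigma^2|\sum_j\theta_je(j\omega)|^2$ is assumed positive. By the Fejér–Riesz theorem, every positive cosine polynomial is such a spectrum. We treat the $a_j$ and $f$ as known from historical data, and $(\mu,b)$ as unknown.

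Let $R_T(\mathcal D)$ be the minimax MSE for the ATE under $\mathcal D$, and let $R_T^*$ be its infimum over all adaptive designs. With $\Sigma_T$ the noise covariance matrix, define

$$Q_T(u)=\min_{m\in\mathbb R}(u-m\mathbf 1)^\top\Sigma_T^{-1}(u-m\mathbf 1),\qquad J(f)=\lim_{T\to\infty}\max_u\int f^{-1}d\nu_u .$$

**Lemma 2.** *(i) For observation-agnostic $\mathcal D$, generalized least squares is minimax, and*
$$R_T(\mathcal D)=\frac{4\,\mathbb E[1/Q_T(U)]}{(1-a)^2},\qquad R_T^*=\frac4{(1-a)^2\max_uQ_T(u)} .$$

*(ii) The limit $J(f)$ exists. If $1\le f\le\Lambda$ and $T\ge C(\varepsilon,\Lambda)(q+1)$, then for every $u$, with mean $\bar u$, the following quantities are at most $\varepsilon$ in absolute value:*
$$\frac{u^\top\Sigma_T^{-1}u}T-\int f^{-1}d\nu_u,\qquad \frac{u^\top\Sigma_T^{-1}\mathbf 1}T-\frac{\bar u}{f(0)},\qquad \frac{\max_vQ_T(v)}T-J(f).$$

Thus $TR_T^*\to4/\{(1-a)^2J(f)\}$.

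## 4 Near-Optimal Treatment Allocation Strategies

### 4.1 The Exact Guarantee of Switchbacks

**Theorem 1.** *Let $\mathcal D_T$ be any observation-agnostic designs, and put $\mathcal D_T'=\mathrm{SB}(\nu_{\mathcal D_T})$. In every model satisfying Assumption 1,*
$$T^{-1}I_T^{\rm eff}(\mathcal D_T')\succeq\frac8{\pi^2}\,T^{-1}I_T(\mathcal D_T)-o(1).$$

The replacement $\mathcal D_T'$ depends on neither the model nor the estimand. Running it about 23.4% longer asymptotically recovers all the information of the original design, even if only the original design is told the baseline. For a scalar effect, the single frequency maximizing $G$ gives this guarantee against all such designs at once.

**Corollary 1.** *In the controlled ARMA model,*
$$\frac8{\pi^2\min f}\le J(f)\le\frac1{\min f}.$$
*If $\omega$ is irrational and sufficiently close to a minimizer of $f$, the design $U_t=\mathrm{sq}(\omega t)$ satisfies $\lim_TR_T(\mathcal D)/R_T^*\le\pi^2/8$.*

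A one-dimensional search for the quietest frequency therefore replaces a dynamic program with $2^q$ states.

Call a stationary design a *renewal design* if its runs have i.i.d. integer lengths. This class includes fixed blocks, independently randomized equal blocks, balanced Markov designs, and the discrete-time form of the designs of Hu (2026).

**Theorem 2.** *(i) For every $\varepsilon>0$ there is a controlled moving average model in which, for every $\nu$,*
$$\liminf_TR_T(\mathrm{SB}(\nu))/R_T^*\ge\pi^2/8-\varepsilon .$$

*(ii) Consider the MA(2) spectrum $f(\omega)=\eta^2+(1+2\cos2\pi\omega)^2$ with $0<\eta\le1$. Every renewal design has $\liminf_TR_T(\mathcal D)/R_T^*\ge c_0/\eta$, where $c_0>0$ is an absolute constant.*

The model in (ii) also shows that the estimator matters. For a balanced design, the Yule–Walker criterion of Sun et al. is $4(1-a)^{-2}\int f\,d\nu_{\mathcal D}$. A sum of three signs never vanishes, so this integral is asymptotically at least $1$. The corresponding minimax quantity $1/J(f)$ is at most $9\eta^2/8$.

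### 4.2 The Computational Barrier

An instance of the design problem is a list of rational noise autocovariances at lags $0,\dots,q$.

**Theorem 3.** *For every sufficiently small $\varepsilon>0$ there is a constant $\Lambda$ such that, given a moving average spectrum with $1\le f\le\Lambda$, it is NP-hard to distinguish*
$$J(f)\ge1-\varepsilon\qquad\text{from}\qquad J(f)\le8/9+\varepsilon .$$
*Consequently, unless P = NP, no algorithm polynomial in the input size and $T$ always outputs a treatment sequence whose minimax MSE is at most $(9/8-\varepsilon)R_T^*$.*

The hard instances have no autoregressive part and a bounded condition number, so the difficulty does not come from near-unit roots. By Corollary 1, the approximation threshold for the minimax MSE lies between $9/8=1.125$ and $\pi^2/8\approx1.234$.

The constant $8/9$ comes from an elementary fact. If three identically distributed variables sum to zero, each satisfies $(\mathbb E|X|)^2\le\frac89\mathbb EX^2$. Our reduction turns a constraint system into a set of quiet frequencies. If the system is satisfiable, some binary sequence has nearly all its power there. Otherwise, every signal on those frequencies has approximately the law of one term of such a triple.

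## 5 Discussion

### 5.1 Applications

The results suggest a simple procedure for the controlled ARMA model. Estimate the noise spectrum from historical data, run a switchback at its quietest frequency, and use generalized least squares. The guarantee relies on the model. In particular, seasonal components must be modeled or avoided, since periodic designs can align with them (Hu, 2026).

### 5.2 Theory

We do not determine the exact computational threshold inside $[9/8,\pi^2/8]$. Theorem 3 also needs $q$ to grow, and does not prevent exact optimization of small instances. For nonlinear POMDPs, Theorem 1 compares information bounds among observation-agnostic designs. It does not limit the gains from feedback in those models.

## Appendix A. Proofs of the Statistical Results

### A.1 Proof of Lemma 1

Given $U=u$, the observed-data score for $\beta$ is $\sum_tu_tM^\top\mathbb E[\dot\ell_t\mid Y_1,\dots,Y_T]$. Put $s_t=\mathbb E[\dot\ell_t\mid Y_{\mathbb Z}]$. Conditional expectation is an orthogonal projection, so replacing the $t$-th conditional expectation by $s_t$ costs at most $\delta_{\min(t-1,T-t)}$ in $L^2$. The total error is $O(1)$, uniformly in $u$.

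The process $s_t$ is stationary. Let $C_h=\mathbb Es_0s_h^\top=\mathbb Es_0\dot\ell_h^\top$. For $h\ge1$, the variable $\dot\ell_h$ is orthogonal to all functions of observations before time $h$. Hence $\|C_h\|\le\delta_{h-1}\|\dot\ell_0\|_2$, which is summable.

Take $G(\omega)=\sum_hM^\top C_hM\cos2\pi h\omega$. This is the real part of a spectral density matrix, so it is positive semidefinite. The covariance of $\sum_tu_tM^\top s_t$ equals $T\int G\,d\nu_u$. Averaging over $U$ completes the proof. ∎

### A.2 Proof of Lemma 2

(i) Subtracting the autoregressive terms leaves a Gaussian linear model. Generalized least squares estimates $b$ with variance $1/Q_T(u)$.

For the lower bounds, give $(\mu,b)$ the prior $N(0,\tau^2I)$. Assignment probabilities do not involve the parameters. Even under an adaptive design, the posterior is therefore that of the linear model with the realized $u$. The posterior variance of $b$ depends only on $u$ and tends to $1/Q_T(u)$ as $\tau\to\infty$. There are finitely many $u$, so both formulas follow.

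(ii) Choose a polynomial $P$ within $\varepsilon'\le1$ of $1/x$ on $[1,\Lambda]$, and let $A_T$ be the Toeplitz matrix with symbol $P(f)$. Then $\|\Sigma_T^{-1}-P(\Sigma_T)\|\le\varepsilon'$. The matrices $P(\Sigma_T)$ and $A_T$ have norm at most $2$ and agree outside two corners of size $O(q)$. Moreover,
$$u^\top A_Tu=T\int P(f)\,d\nu_u,\qquad u^\top A_T\mathbf 1=T\bar uP(f(0))+O(q).$$
This proves the first two bounds.

Since $A_T$ has bandwidth $O(q)$, the numbers $m_T=\max_uu^\top A_Tu$ satisfy $|m_{T+T'}-m_T-m_{T'}|=O(q)$. So $m_T/T$ converges with error $O(q/T)$, and letting $\varepsilon'\to0$ shows that $J(f)$ exists. Finally,
$$Q_T(u)=u^\top\Sigma_T^{-1}u-\frac{(u^\top\Sigma_T^{-1}\mathbf 1)^2}{\mathbf 1^\top\Sigma_T^{-1}\mathbf 1}.$$
Concatenate a maximizer of length $\lfloor T/2\rfloor$ with its negative, adding one entry if $T$ is odd. This gives a near-maximizer with $|\bar u|\le1/T$, and the third bound follows. ∎

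### A.3 Proofs of Theorem 1 and Corollary 1

For a uniform phase, the Fourier series of $\mathrm{sq}$ gives
$$\mathbb E\,\mathrm{sq}(\varphi)\,\mathrm{sq}(\omega h+\varphi)=\sum_{k\ge1\text{ odd}}\frac8{\pi^2k^2}\cos2\pi kh\omega .$$
Only a fraction $O(|h|/\sqrt T)$ of the pairs at lag $h$ straddle two blocks. Thus, for any even $G$ with summable Fourier coefficients, and uniformly in $\nu$,
$$\int G\,d\nu_{\mathrm{SB}(\nu)}=\int\sum_{k\ge1\text{ odd}}\frac8{\pi^2k^2}G(k\omega)\,\nu(d\omega)+o(1).\tag{A.1}$$

Every summand is positive semidefinite. Keeping only $k=1$ and applying Lemma 1 proves the inequality for $I_T$. At $\beta=0$, the switchback assignments have mean zero and are independent of the observations. The scores for $\beta$ and $\gamma$ are therefore uncorrelated, and $I_T^{\rm eff}=I_T$. This proves Theorem 1.

The bound $J(f)\le1/\min f$ is immediate. For irrational $\omega$, equidistribution shows that $u_t=\mathrm{sq}(\omega t)$ has limiting mean zero and the autocorrelations displayed above. By Lemma 2, after rescaling $f$,
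$$\lim_T\frac{Q_T(u)}T=\sum_{k\ge1\text{ odd}}\frac8{\pi^2k^2f(k\omega)}\ge\frac8{\pi^2f(\omega)}+\frac{1-8/\pi^2}{\max f}.$$
Near a minimizer of $f$, this exceeds $8/(\pi^2\min f)$. ∎

### A.4 Proof of Theorem 2

By Lemma 2 and Jensen's inequality, $\liminf R_T(\mathcal D)/R_T^*\ge J(f)/\limsup\int f^{-1}d\nu_{\mathcal D}$.

(i) Let $1,\alpha_1,\dots,\alpha_m$ be rationally independent, and consider $U_t=\prod_j\mathrm{sq}(\alpha_jt+\varphi_j)$ with independent uniform phases. Its spectral measure puts mass $\prod_j4/(\pi^2s_j^2)$ at $s\cdot\alpha$, for each vector $s$ of odd integers. Vectors having some coordinate $\pm1$ carry mass $1-(1-8/\pi^2)^m$. For large $m$, choose a finite symmetric collection of them with mass at least $1-\varepsilon$. Let $F\subset\mathbb T$ be the corresponding frequencies.

Suppose $k\omega=s\cdot\alpha$ and $k'\omega=s'\cdot\alpha$ both lie in $F$, where $k,k'\ge1$. Rational independence gives $k's=ks'$. The entries of each vector have greatest common divisor $1$, so $k=k'$. By compactness, some neighborhood $F'$ of $F$ contains $k\omega$ for at most one $k\le1/\varepsilon$, whatever $\omega$ is.

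Choose a continuous even $g:\mathbb T\to[\varepsilon,1]$ equal to $1$ on $F$ and to $\varepsilon$ outside $F'$. Choose a positive cosine polynomial $f$ with $|1/f-g|\le\varepsilon$. Then $J(f)\ge1-2\varepsilon$, while (A.1) with $G=1/f$ is at most $8/\pi^2+O(\varepsilon)+o(1)$. Rescaling $\varepsilon$ proves (i).

(ii) Let $\zeta=e(1/3)$, and let $\tau_1<\tau_2<\cdots$ be the switching times after time $1$. Put $W_j=(-1)^j\zeta^{\tau_j}$ and $\psi=\mathbb E\zeta^{\tau_2-\tau_1}$. Summation by parts gives
$$(1-\zeta)\sum_{t=1}^LU_t\zeta^t=2U_1\sum_{\tau_j\le L}W_j+O(1).$$
The variables $(W_{j+1}+\psi W_j)\mathbf 1\{\tau_j\le L\}$ are bounded martingale differences. Their sum is $(1+\psi)\sum_{\tau_j\le L}W_j+O(1)$. Since $\operatorname{Re}\psi\ge-1/2$, we get $\mathbb E|\sum_{t\le L}U_t\zeta^t|^2=O(L)$, with an absolute constant.

Taking $L$ of order $1/\delta$, the Fejér kernel shows that the spectral measure $\nu$ of the design has mass $O(\delta)$ within $\delta$ of $\pm1/3$. Hence $\int f^{-1}d\nu=O(1/\eta)$. The pattern $(+,+,-)$ has mass $8/9$ at $\pm1/3$, so $J(f)\ge8/(9\eta^2)$. ∎

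## Appendix B. Proof of Theorem 3

Notation in B.1–B.4 is local to this appendix. All groups carry Haar probability measure, and $|A|$ denotes the measure of a subset of a continuous group. For a finite-dimensional space $V$ of real functions, with orthogonal projection $P_V$, define its *flatness*
$$\operatorname{fl}(V)=\sup_{0\ne X\in V}\frac{\|X\|_1^2}{\|X\|_2^2}=\max_{\|U\|_\infty\le1}\|P_VU\|_2^2 .\tag{B.1}$$
The equality is duality, and the maximum is attained by a $\pm1$-valued function.

Sections B.1 and B.2 construct a hard packing problem. Section B.3 amplifies its small gap to flatness near $1$ versus at most about $8/9$. Section B.4 reduces the dimension, and B.5 constructs the noise spectrum.

### B.1 The Constraint Problem

We use the PCP theorem together with the preprocessing lemma of Dinur (2007). They give the following NP-hard promise problem. The input is a system of two-variable constraints, over a fixed alphabet $\mathcal A$, on the edges of a regular expander of fixed degree. Either it is satisfiable, or every assignment violates a fixed positive fraction of the constraints.

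Split the directed edges into permutations by König's theorem, and add the identity with equality constraints. We obtain permutations $\rho_1=\mathrm{id},\rho_2,\dots,\rho_d$ of $\mathbb Z_n$ and relations $C_{v,j}\subset\mathcal A^2$, with $C_{v,1}$ being equality.

Given $W\subset\mathbb Z_n$ and $\sigma:W\to\mathcal A$, call $v\in W$ *happy* if $\rho_jv\in W$ and $(\sigma(v),\sigma(\rho_jv))\in C_{v,j}$ for all $j$. For a constant $\gamma_0>0$, the two cases become:

- **YES:** some assignment on $\mathbb Z_n$ makes every vertex happy.
- **NO:** for every $W$ and $\sigma$, at most a fraction $1-\gamma_0$ of $W$ is happy.

To check the NO case, suppose first that $W$ omits a sufficiently small constant fraction of the vertices. Then extend $\sigma$ arbitrarily and use the gap. Otherwise, expansion gives a constant fraction of $W$ a neighbor outside $W$.

### B.2 A Translation-Invariant Packing Problem

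Let $\Gamma=\mathbb Z_{15}\times\mathbb Z_n\times\mathbb Z_3^d\times\mathbb T^4$, with points $z=(l,x,b,y)$. Fixing $l$ gives a *layer*, and fixing $(l,x)$ gives a *cell*.

A *card* is an element of $\{\mathsf L,\mathsf R\}\times\mathbb Z_n\times\mathcal A$. Number the cards by distinct integers $1\le t_c\le2n\,\#\mathcal A$, and give card $c$ the *key*
$$\kappa_c=y_0+t_cy_1+t_c^2y_2+t_c^3y_3\in\mathbb T.$$
Any four distinct keys are independent and uniform, because a nonsingular integer matrix preserves Haar measure on a torus.

A *link of color $j$* is a triple $(j,c,c')$ with $c=(\mathsf L,v,\alpha)$, $c'=(\mathsf R,\rho_jv,\alpha')$ and $(\alpha,\alpha')\in C_{v,j}$. The set $I$ of *types* is as follows.

| Type $i$ | Permitted variables | Translation $g_i$ of order 3 |
|---|---|---|
| background | $l$ | add $5$ to $l$ |
| card $c$ | $l,x,\kappa_c$ | add $1/3$ to $y_0$ |
| link $(j,c,c')$ | $l,x,b,\kappa_c,\kappa_{c'}$ | add $1$ to $b_j$ |
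| filler | all | none |

A *piece* of type $i$ is a measurable set that depends only on the permitted variables and contains zero or two points of every *triple* $\{z,z+g_i,z+2g_i\}$. Conditions involving $g_i$ are always omitted for the filler.

A *configuration* is a finite family of pieces, possibly with repeated types. Its *overlap* is $\int(N-1)_+$, where $N(z)$ counts the pieces containing $z$.

A configuration has $3+2d$ *scores*. Score $k$ is the sum of $|A\cap(A-h_{k,i})|$ over pieces $A$ whose type $i$ is counted in row $k$ below. The shifts act on $(l,x)$, and $\beta_j=2\cdot3^{-j}$.

| $k$ | Types counted | Shift $h_{k,i}$ | Target $\tau_k$ |
|---|---|---|---|
| $1$ | background | $(1,0)$ | $9/15$ |
| $2$ | cards $(\mathsf L,v,\alpha)$ | $(4,-2v)$ | $2/45$ |
| $3$ | right cards | $0$ | $6/45$ |
| $4_j$ | links of color $j$ | $0$ | $\beta_j/9$ |
| $5_j$ | links of color $j$, with left vertex $v$ | $(3,\rho_jv-v)$ | $2\beta_j/135$ |

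Put $\varsigma_1=-1$ and $\varsigma_k=1$ for all other $k$.

**Lemma 3.** *In the YES case, there are functions $\phi_i:\Gamma\to\{0,\pm1\}$ with $\sum_i\phi_i^2=1$. Each depends only on its permitted variables and sums to zero on its triples. Summing over the types counted in row $k$,*
$$\varsigma_k\sum_i\int\phi_i(z)\phi_i(z+h_{k,i})\,dz=\tau_k .$$
*There is a constant $\eta_0>0$ such that, in the NO case, no random configuration has expected overlap at most $\eta_0$ and every expected score at least $\tau_k-\eta_0$.*

*Proof of the YES case.* Let $\sigma$ be a satisfying assignment. Let $\chi$ equal $0,1,-1$ on the successive thirds of $\mathbb T$. Take the background function to be $(-1)^l$ for $l=3,\dots,12$ and zero elsewhere.

Assign card $(\mathsf L,v,\sigma(v))$ to the cells $(-2,v)$ and $(2,-v)$. Assign card $(\mathsf R,w,\sigma(w))$ to $(1,w)$, $(0,w)$ and $(-1,-w)$. The function of an assigned card $c$ is $\chi(\kappa_c)$ on its cells and zero elsewhere.

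For each $v$ and $j$, use the link of color $j$ joining the assigned left card of $v$ to the assigned right card of $\rho_jv$. On a cell belonging to either of these cards, say $c$, its function is
$$\mathbf 1\{\chi(\kappa_c)=0\}\,\mathbf 1\{b_1=\dots=b_{j-1}=0\}\,\chi(b_j/3),$$
and it is zero elsewhere. Unused types get the zero function. The filler is the indicator of what remains.

The supports are disjoint because each $\rho_j$ is a permutation. The background has nine adjacent pairs of layers with opposite signs. Each card covers $2/3$ of its cells, and shift $2$ matches the two cells of a left card. Each link covers $\beta_j/3$ of five cells. With $w=\rho_jv$, shift $5_j$ matches $(-2,v)$ to $(1,w)$ and $(-1,-w)$ to $(2,-v)$, with correlation $\beta_j/9$ in each case. This gives all the targets.

*Proof of the NO case.* Suppose the claim fails. Then some sequence of NO instances has random configurations with expected overlap $o(1)$ and expected scores at least $\tau_k-o(1)$. Below, "almost all" means all but a fraction $o(1)$, with the configuration also drawn at random.

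A set of measure $o(1)$ meets the pieces in total measure $o(1)$, because the overlap is $o(1)$. When computing a score, we may therefore discard such a set at both ends of the shift.

*Step 1: the background.* Two intersecting background pieces cause overlap at least $1/15$, so they are almost always disjoint. They then cover at most two layers of each triple, hence at most ten layers. Score $1$ is then a multiple of $1/15$ and at most $9/15$. Equality requires ten consecutive layers. After a translation, we may assume that the uncovered layers are $-2,\dots,2$. All other pieces lie in these layers up to measure $o(1)$.

*Step 2: one card per cell.* All cards share the same triples. Apart from triples with a multiply covered point, they cover at most $2/3$ of any cell. Shift $2$ can only join layer $-2$ to layer $2$. So left cards cover $2/3+o(1)$ of almost every cell in these two layers, and right cards have negligible measure there. Score $3$ then forces right cards to cover $2/3+o(1)$ of almost every cell in layers $-1,0,1$.

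Fix such a cell with overlap $o(1)$. Let $B_c$ be the union of the pieces of type $c$ in the cell, and $p_c$ its relative measure. The events $B_c$ are four-wise independent. Let $H$ count the pairs of these events that occur, and let $e_r$ be the elementary symmetric polynomials in the $p_c$. Then
$$\mathbb EH=e_2,\qquad \mathbb EH^2=e_2+6e_3+6e_4\le e_2(1+e_1)^2 .$$
The second moment inequality gives $e_2\le(1+e_1)^2\,\mathbb P(H>0)=o(1)$. Since $e_1=2/3+o(1)$ and $\sum_c p_c^2=e_1^2-2e_2$, one card has $p_c=2/3+o(1)$.

Call this $c$ *the card of the cell*, and call the complement of $B_c$ the *hole*. The hole depends only on $\kappa_c$.

*Step 3: links match cards.* Within a cell with card $c$, a link piece whose type does not involve $c$ is independent of $B_c$. A fraction $p_c$ of it therefore overlaps $B_c$, so such pieces have total measure $o(1)$. After discarding them, every link in a cell involves that cell's card and lies in its hole, up to measure $o(1)$.

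*Step 4: the share of each color.* Fix $(l,x,y)$ in a hole, and suppose no point of this fiber $\mathbb Z_3^d$ is multiply covered. Links of colors $1,\dots,j$ cover an even number of points in each coset of the first $j$ coordinates. They thus cover at most a fraction
$$1-3^{-j}=\beta_1+\dots+\beta_j$$
of the fiber. The holes have total measure $1/9+o(1)$, so scores $4_1,\dots,4_j$ force equality on almost every such fiber. Hence color $j$ covers exactly a fraction $\beta_j$ of almost every hole fiber.

*Step 5: decoding.* Shift $5_j$ can only join layer $-2$ to layer $1$, or layer $-1$ to layer $2$. Charge each pair to its cell in layer $\pm2$. By Step 3, the card of that cell determines the shift, and hence the other cell. The contribution is zero unless the two cards form a link of color $j$. If they do, it is at most $\beta_j/9+o(1)$ of the cell, by Step 4 and independence of the two holes.

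The targets $2\beta_j/135$ therefore imply the following for almost all $x$. The cell $(-2,x)$ has a card $(\mathsf L,v,\alpha)$, and for every $j$ the cell $(1,x+\rho_jv-v)$ has a card $(\mathsf R,\rho_jv,\alpha_j)$ with $(\alpha,\alpha_j)\in C_{v,j}$.

For $s\in\mathbb Z_n$, let $W_s$ consist of those $v$ for which the cell $(1,v+s)$ has a card $(\mathsf R,v,\alpha)$, and assign this $\alpha$ to $v$. The sets $W_s$ have total size at most $n$. Each $x$ above gives a happy vertex $v\in W_{x-v}$, where we use $j=1$ to identify the value of $v$. Different $x$ give different pairs $(s,v)$. We obtain $(1-o(1))n$ happy vertices in total, contradicting the NO condition. ∎

### B.3 Amplifying the Gap

Embed $\Gamma$ in $\mathbb T^r$, where $r=d+6$. Let $H_i\subset\Gamma$ be the subgroup that fixes the permitted variables of type $i$. Let $\Xi_i$ be the set of frequencies in $\mathbb Z^r\cap[-B,B]^r$ whose characters are trivial on $H_i$ and nontrivial at $g_i$. A function with spectrum in $\Xi_i$ is $H_i$-invariant and sums to zero on its triples.

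Put $w_k(i,\xi)=\varsigma_k\cos(2\pi\xi\cdot h_{k,i})$ if row $k$ counts type $i$, and $w_k(i,\xi)=0$ otherwise. Let $\tilde w_k$ be a computable rational approximation within $\eta_0/8$, even in $\xi$. For $\mathbf i\in I^m$, define
$$\Omega_{\mathbf i}=\Big\{\boldsymbol\xi\in\prod_{a=1}^m\Xi_{i_a}:\ \frac1m\sum_a\tilde w_k(i_a,\xi_a)\ge\tau_k-\frac{\eta_0}4\ \text{ for all }k\Big\}.$$

Let $V_0$ be the real functions on $\mathbb T$ with odd frequencies in $[-B,B]$. Recursively, let $V_{D+1}$ consist of the real functions
$$X=\sum_{\mathbf i\in I^m}X_{\mathbf i}(z,y_{\mathbf i}),\qquad z\in(\mathbb T^r)^m .$$
Here the $y_{\mathbf i}$ are independent copies of the argument of $V_D$. Each $X_{\mathbf i}$ has spectrum in $\Omega_{\mathbf i}$ as a function of $z$, and $X_{\mathbf i}(z,\cdot)\in V_D$. By induction, every function in $V_D$ has a symmetric law.

**Lemma 4.** *For every $\varepsilon>0$ there is a depth $D$ such that $\operatorname{fl}(V_D)\le8/9+\varepsilon$ for all NO instances and all $m,B$. Given $D$, there are a constant $m$ and a polynomial $B=B(n)$ such that $\operatorname{fl}(V_D)\ge1-\varepsilon$ for all YES instances.*

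*Proof of the YES case.* Extend the $\phi_i$ to $\mathbb T^r$ by rounding the first $d+2$ coordinates down to their finite subgroups. This commutes with translations by $\Gamma$. By Parseval's identity and Lemma 3, $|\hat\phi_i(\xi)|^2$ is a probability distribution on pairs $(i,\xi)$ under which $w_k$ has mean $\tau_k$.

Each $\phi_i$ has polynomially many jumps in each coordinate. The probability that $\xi\notin\Xi_i$ is therefore at most $\mathrm{poly}(n)/B$. Fix $\eta>0$. By Chebyshev's inequality, we can choose $m$ and then $B$ so that $m$ independent draws satisfy $\boldsymbol\xi\in\Omega_{\mathbf i}$ with probability at least $1-\eta$.

Define $U_0=\mathrm{sq}$ and
$$U_{D+1}=\sum_{\mathbf i}\Big(\prod_a\phi_{i_a}(z_a)\Big)U_D(y_{\mathbf i}).$$
Exactly one product is nonzero at each $z$, so these functions are $\pm1$-valued. For large $B$, induction gives $\|P_{V_D}U_D\|_2^2\ge(1-\eta)^{D+1}$. Take $\eta$ small.

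*Proof of the NO case.* Call a symmetric law *mixable* if three variables with that law can be coupled to sum to zero. Mixable laws are closed under mixtures, convolutions and weak limits.

If three numbers sum to zero and the largest absolute value is $h$, then their absolute values sum to $2h$ and their squares sum to at least $3h^2/2$. Every mixable law therefore satisfies
$$(\mathbb E|X|)^2\le\tfrac89\,\mathbb EX^2.\tag{B.2}$$

For symmetric $X$, measure the distance to the mixable laws by
$$\Psi(X)=\inf_{Z\text{ mixable}}\ \sup_t\frac{|\mathbb E\cos tX-\mathbb E\cos tZ|}{1+t^4}.$$
We need three properties.

1. $\Psi$ is at most $2$, convex in the law, and subadditive over independent sums. It satisfies $|\Psi(X)-\Psi(X')|\le\mathbb E|X-X'|$.
2. $\Psi(X)\le(\mathbb EX^2)^2/8$.
3. $\Psi(p\delta_0+(1-p)\mu)\le(1-3p)_+\Psi(\mu)$.

The first follows from the definition and the closure properties. For the second, let $\varphi$ be the characteristic function of $X$. The law with characteristic function $e^{\varphi-1}$ is that of $Z_1-Z_2$ for i.i.d. compound Poisson variables $Z_j$. It is mixable through $(Z_1-Z_2,Z_2-Z_3,Z_3-Z_1)$, and $|\varphi-e^{\varphi-1}|\le(1-\varphi)^2/2$. The third holds because a random permutation of $(0,X,-X)$ shows that $\frac13\delta_0+\frac23\mu$ is mixable.

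Let $\lambda_D$ be the supremum of $\Psi(X)/\|X\|_2^2$ over all NO instances, all $m,B$ and all nonzero $X\in V_D$. It is finite by properties 1 and 2. For $X\in V_{D+1}$, put $s_{\mathbf i}(z)=\|X_{\mathbf i}(z,\cdot)\|_2^2$. For every event $E$ determined by $z$, property 1 gives
$$\mathbb P(E)\,\Psi(X\mid E)\le\mathbb E\Big[\mathbf 1_E\sum_{\mathbf i}\Psi(X_{\mathbf i}(z,\cdot))\Big]\le\lambda_D\,\mathbb E\Big[\mathbf 1_E\sum_{\mathbf i}s_{\mathbf i}\Big].\tag{B.3}$$
In particular, $\lambda_D$ decreases to a limit $\lambda$.

It suffices to prove $\lambda=0$. Indeed, unit-norm functions $X_D\in V_D$ then have only mixable weak limits, of variance at most $1$. Their first absolute moments converge along the same subsequences by uniform integrability, so (B.2) gives the lemma.

Suppose $\lambda>0$. Call a sequence *extremal* if its depths tend to infinity and $\Psi(X)/\|X\|_2^2\to\lambda$. Let $s_*$ be the infimum of $\liminf\|X\|_2^2$ over extremal sequences. Properties 1 and 2 give $8\lambda\le s_*\le2/\lambda$. By diagonalization, there is an extremal sequence with $\|X\|_2^2\to s_*$. We show that its top level yields a configuration forbidden by Lemma 3.

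*Step 1: small terms carry no energy.* Fix $\delta>0$. By the minimality of $s_*$, there is $\delta'>0$ such that every function $Y$ of sufficiently large depth with $\|Y\|_2^2\le s_*-\delta$ satisfies $\Psi(Y)\le(\lambda-\delta')\|Y\|_2^2$. Inserting this in (B.3) gives
$$\mathbb E\sum_{\mathbf i}s_{\mathbf i}\mathbf 1\{s_{\mathbf i}\le s_*-\delta\}=o(1).\tag{B.4}$$
Now let $\delta\to0$ slowly enough that (B.4) remains true. Put $A_{\mathbf i}=\{z:s_{\mathbf i}(z)>s_*-\delta\}$ and $N=\sum_{\mathbf i}\mathbf 1_{A_{\mathbf i}}$. Then $\mathbb EN\le1+o(1)$.

*Step 2: the sets $A_{\mathbf i}$ nearly partition the space.* Let $p=\mathbb P(N=0)$. By (B.4), setting $X$ to zero on $\{N=0\}$ changes $\Psi(X)$ by $o(1)$. Property 3, inequality (B.3), and $(1-3p)_+\le(1-p)^2$ give
$$\Psi(X)\le(1-p)\lambda s_*+o(1).$$
Hence $p=o(1)$ and $\mathbb E|N-1|=o(1)$. Since the total energy is $s_*+o(1)$, it follows that
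$$\sum_{\mathbf i}\mathbb E\big(\sqrt{s_{\mathbf i}}-\sqrt{s_*}\,\mathbf 1_{A_{\mathbf i}}\big)^2\le\sum_{\mathbf i}\mathbb E\big|s_{\mathbf i}-s_*\mathbf 1_{A_{\mathbf i}}\big|=o(1).\tag{B.5}$$

*Step 3: almost all triples contain zero or two points.* Fix $a\in\{1,\dots,m\}$. All estimates in this step are uniform in $a$. For each $\mathbf i$ with $i_a$ not the filler, consider the triples generated by $g_{i_a}$ in the coordinate $z_a$. The function $X_{\mathbf i}$ sums to zero on each of them.

If only the point $z$ of a triple $\{z,z',z''\}$ lies in $A_{\mathbf i}$, then $s_{\mathbf i}(z)\le2s_{\mathbf i}(z')+2s_{\mathbf i}(z'')$. By (B.4), such points have measure $o(1)$, summed over $\mathbf i$.

Next let $E_{\mathbf i}$ be the union of the triples that lie entirely in $A_{\mathbf i}\cap\{N=1\}$. By Step 2, these sets account for all fully contained triples up to total measure $o(1)$. They are disjoint, and we write $E$ for their union. Replacing $X$ by $X_{\mathbf i}$ on each $E_{\mathbf i}$ costs $o(1)$ in $L^2$, by (B.4). Conditional on $E_{\mathbf i}$, the law of $X_{\mathbf i}$ is mixable, because its three translates have the same law and sum to zero. Convexity, (B.3) and (B.5) give
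$$\Psi(X)\le(1-\mathbb P(E))\lambda s_*+o(1).$$
So $\mathbb P(E)=o(1)$.

Delete from $A_{\mathbf i}$ every triple that it meets in one or three points, and call the result $A_{\mathbf i}^a$. The total deleted measure is $o(1)$. Each $A^a_{\mathbf i}$ is $H_{i_a}$-invariant in $z_a$ and meets every triple in zero or two points.

*Step 4: the scores.* Write $h_{k,i}^a$ for the shift $h_{k,i}$ acting on $z_a$. Parseval's identity and the definition of $\Omega_{\mathbf i}$ give
$$\frac1m\sum_a\sum_{\mathbf i}\varsigma_k\big\langle X_{\mathbf i},X_{\mathbf i}(\cdot+h^a_{k,i_a})\big\rangle\ge(\tau_k-\eta_0/2)\|X\|_2^2,$$
where the inner sum runs over $\mathbf i$ with $i_a$ counted in row $k$. Each inner product is at most $\mathbb E\sqrt{s_{\mathbf i}(z)s_{\mathbf i}(z+h^a_{k,i_a})}$ in absolute value. By (B.5), the Cauchy–Schwarz inequality and Step 3,
$$\frac1m\sum_a\sum_{\mathbf i}\big|A^a_{\mathbf i}\cap(A^a_{\mathbf i}-h^a_{k,i_a})\big|\ge\tau_k-\eta_0/2-o(1).$$

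Choose $a$ and $z$ uniformly. Restrict the sets $A^a_{\mathbf i}$ to the coset of $\Gamma$ through $z$ in coordinate $a$, giving $A^a_{\mathbf i}$ the type $i_a$. This is a random configuration with expected overlap $o(1)$ and expected scores at least $\tau_k-\eta_0/2-o(1)$. It contradicts Lemma 3, so $\lambda=0$. ∎

### B.4 Reducing the Dimension

The space $V_D$ has polynomially many frequencies, but it lives on a torus of polynomial dimension. Limited independence makes that dimension constant.

**Lemma 5.** *For every $\eta>0$ there is an even $k$ with the following property. If $Y_1,\dots,Y_M$ are symmetric and $k$-wise independent, and $s=\sum_i\mathbb EY_i^2$, then*
$$\Big|\mathbb E\cos\sum_iY_i-\prod_i\mathbb E\cos Y_i\Big|\le\eta s .$$

*Proof.* The product equals the first expectation computed under full independence. We may assume $s\le2/\eta$. Replacing each $Y_i$ by $Y_i\mathbf 1\{|Y_i|\le L\}$ changes either expectation by at most $2s/L^2$. Take $L^2=8/\eta$.

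The truncated sum has the same first $k$ moments as its fully independent version $S$. The Taylor remainder of the cosine after degree $k-1$ is at most $x^k/k!\le2^{-k}(\cosh2x-1)$. Also $\mathbb E\cosh2S\le\exp(C_Ls)$, with $C_L=(\cosh2L-1)/L^2$. The remaining difference is therefore at most $2^{1-k}(e^{C_Ls}-1)$. For large $k$, this is at most $\eta s/2$ throughout $s\le2/\eta$. ∎

Number the tuples $\mathbf i$ by distinct, polynomially bounded positive integers $t_{\mathbf i}$. At every level, starting from the bottom, substitute
$$y_{\mathbf i}=\sum_{j=0}^{k-1}t_{\mathbf i}^{\,j}v_j,$$
where the $v_j$ are independent and uniform on the torus of the previous level. Any $k$ of the $y_{\mathbf i}$ remain independent and uniform. Write $X\mapsto\tilde X$ for the resulting map, and $\tilde V_D$ for its image.

A frequency $(\boldsymbol\xi,s)$ of term $\mathbf i$ becomes $(\boldsymbol\xi,s,t_{\mathbf i}s,\dots,t_{\mathbf i}^{k-1}s)$. Since $s\ne0$, distinct frequencies stay distinct, so the map is an $L^2$ isometry. Laws stay symmetric because some translation negates every function. At the bottom it is the shift by $1/2$, and at higher levels it is the previous translation applied to $v_0$.

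Conditioning on $z$, Lemma 5 and induction give $|\mathbb E\cos\tilde X-\mathbb E\cos X|\le D\eta\|X\|_2^2$. Apply this to $tX$ and use $|x|=\frac2\pi\int_0^\infty(1-\cos tx)t^{-2}dt$. For $\|X\|_2=1$,
$$\big|\|\tilde X\|_1-\|X\|_1\big|\le\frac2\pi\int_0^\infty\min(D\eta,2t^{-2})\,dt=O(\sqrt{D\eta}).$$

Take $\eta=\varepsilon^2/D$. The frequency set $S$ of $\tilde V_D$ is a symmetric subset of $\mathbb Z^R$, where $R$ depends only on $\varepsilon$. Its entries are bounded by a polynomial $M(n)$, and it can be listed in polynomial time. The flatness of $\tilde V_D$ is at least $1-O(\varepsilon)$ in the YES case and at most $8/9+O(\varepsilon)$ in the NO case.

### B.5 Constructing the Moving Average Model

Choose an integer $K>2M(n)$. Put $N=K^R$ and $\alpha=(K^{-1},\dots,K^{-R})$. The frequencies $s\cdot\alpha$, for $s\in S$, are distinct multiples of $1/N$ in $\mathbb T$. Call this set $F$.

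By base-$K$ expansion, the points $t\alpha$ with $t\in\mathbb Z_N$ meet each grid cube of side $1/K$ exactly once. Unit-norm functions in $\tilde V_D$ have polynomially bounded Lipschitz constants. For a sufficiently large polynomial $K$, restriction to these points therefore preserves their $L^1$ norms within $\varepsilon$. It preserves their $L^2$ norms exactly. So the real functions on $\mathbb Z_N$ with spectrum in $F$ have the same flatness gap, up to $O(\varepsilon)$.

Let $\delta=\varepsilon/N$ and
$$f_0(\omega)=1+\varepsilon^{-1}\min\{1,\operatorname{dist}(\omega,F)/\delta\}.$$
This even function has a polynomially bounded Lipschitz constant. Rounding the coefficients of a Fejér mean of $f_0+\varepsilon/2$ gives, in polynomial time, a rational cosine polynomial $f$ with $f_0\le f\le f_0+\varepsilon$. It is a moving average spectrum with $1\le f\le2+1/\varepsilon$.

In the YES case, (B.1) provides an $N$-periodic sign sequence with spectral mass $1-O(\varepsilon)$ on $F$. Hence $J(f)\ge1-O(\varepsilon)$.

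In the NO case, extend any $u\in\{-1,1\}^T$ by zeros. By (B.1), every window of length $N$ satisfies
$$\sum_{\omega_0\in F}\Big|\frac1N\sum_{j=0}^{N-1}u_{t+j}e(j\omega_0)\Big|^2\le\frac89+O(\varepsilon).$$
Sum over the fewer than $T+N$ nonzero windows. With $\Phi(\omega)=|N^{-1}\sum_{j<N}e(j\omega)|^2$, Parseval's identity gives
$$\int\sum_{\omega_0\in F}\Phi(\omega-\omega_0)\,\nu_u(d\omega)\le\Big(1+\frac NT\Big)\Big(\frac89+O(\varepsilon)\Big).$$
Since $\Phi\ge1-O(\varepsilon^2)$ on $[-\delta,\delta]$, the mass of $\nu_u$ within $\delta$ of $F$ is at most $8/9+O(\varepsilon+N/T)$. We have $1/f\le1$ there and $1/f\le\varepsilon$ elsewhere. Therefore $J(f)\le8/9+O(\varepsilon)$. Rescaling $\varepsilon$ proves the gap statement.

Finally, by Lemma 2(ii), the same gap holds for $\max_uQ_T(u)/T$ at a polynomial horizon $T$, up to an arbitrarily small error. The value $Q_T(u)$ is computable in polynomial time. By Lemma 2(i), an algorithm guaranteeing any fixed factor below $9/8$ would distinguish the two cases. ∎
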